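# Sharp thresholds for nearest neighbors rules under the Besicovitch condition in measure

Claude

*Autonomous unpublished manuscript*

*Seuils exacts pour les règles des plus proches voisins sous la condition de Besicovitch en mesure*

**Abstract.** We study classification in a separable metric space when the packing numbers of the support are $O(M(\delta))$ and the Besicovitch condition, in its Lebesgue point form, holds in mean at the rate $M(\delta)^{-\theta}$. The $k$-nearest neighbors rule with a prescribed sequence $k\to\infty$, $k/n\to0$, is consistent for all such distributions if and only if $\theta\ge1$. For $\theta<1$, the worst limiting excess error of the best $k\le n/\log n$ is the solution $\Phi\in(0,1)$ of $(1-\Phi)\Phi^{\Phi/(1-\Phi)}=\theta$. A rule that uses only the labels ordered by distance can be consistent for all these distributions if and only if $\theta>1/4$, and an explicit vote over $k$ attains this threshold. At $\theta=1/4$ we construct a noise-free distribution on a compact subset of $L^2[0,1]$ for which the ordered labels are independent of the label to be predicted, at every sample size.

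**Résumé.** Nous étudions la classification dans un espace métrique séparable lorsque les nombres d'empilement du support sont $O(M(\delta))$ et que la condition de Besicovitch, au sens des points de Lebesgue, a lieu en moyenne à la vitesse $M(\delta)^{-\theta}$. Pour une suite donnée $k\to\infty$, $k/n\to0$, la règle des $k$ plus proches voisins est consistante sur cette classe si et seulement si $\theta\ge1$. Pour $\theta<1$, nous calculons le pire excès d'erreur limite du meilleur $k\le n/\log n$. Une règle fondée sur les seules étiquettes ordonnées peut être consistante sur cette classe si et seulement si $\theta>1/4$.

**2020 Mathematics Subject Classification.** 62H30, 62G20, 62R10, 28A15.

## 1. Introduction

Consider a random pair $(X,Y)$, where $X$ takes values in a separable metric space $(\mathscr F,\rho)$ and $Y\in\{0,1\}$. Write $\mu$ for the law of $X$ and $\eta(x)=\mathbb E(Y\mid X=x)$. The distribution is *noise-free* if $\eta$ takes only the values 0 and 1. The error $L(g)=\mathbb P\{g(X)\ne Y\}$ of a classifier $g$ is smallest for $g^*=\mathbb 1_{\{\eta\ge1/2\}}$. With $L^*=L(g^*)$, we have (see [6, Theorem 2.2])

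$$L(g)-L^*=\int|2\eta-1|\,\mathbb 1_{\{g\ne g^*\}}\,\mathrm d\mu. \tag{1}$$

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. Denote by $Y_{(1)}(x),\dots,Y_{(n)}(x)$ the labels listed by increasing $\rho(x,X_i)$, with ties broken by index. A *rank rule* is a sequence of classifiers of the form $\psi_n(Y_{(1)}(x),\dots,Y_{(n)}(x))$. The weighted nearest neighbors rules of [13], with this tie-breaking, are examples. The simplest one is the $k$-nearest neighbors ($k$-NN) rule

$$g_{n,k}(x)=\mathbb 1_{\{\eta_{n,k}(x)>1/2\}},\qquad \eta_{n,k}(x)=\frac1k\sum_{i=1}^kY_{(i)}(x),$$

where $k=k_n$ is usually chosen so that

$$k_n\to\infty\quad\text{and}\quad k_n/n\to0. \tag{2}$$

Errors are computed conditionally on the sample, and $L_{n,k}=L(g_{n,k})$. A rule is *consistent* if its expected error tends to $L^*$, and *strongly consistent* if its error tends to $L^*$ with probability one.

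Let $B_{x,\delta}$ be the closed ball with center $x$ and radius $\delta$, and let $A_\delta f(x)$ be the $\mu$-average of $f$ over this ball. The Besicovitch condition in measure is

$$A_\delta\eta\longrightarrow\eta\quad\text{in }\mu\text{-measure as }\delta\to0. \tag{3}$$

Conditions of this type are used in [1] for the moving window rule and in [2] for the $k$-NN rule. Younso [14] states that (2) and (3) imply consistency, and strong consistency if $k_n/\log n\to\infty$. These conclusions hold under almost everywhere differentiation (see [2], [3] and [10]). Convergence in measure, however, does not control radii that depend on $x$, such as those in display (8) of [14].

Following an observation of Cérou about [2], Pestov [10] shows that (3) is indeed insufficient. For each given sequence $(k_n)$, he obtains a distribution, for instance on the Heisenberg group, that satisfies (3) and for which the rule is inconsistent. This result is qualitative and concerns one sequence at a time. The measure of Preiss [11] defeats all sequences (2) (see [2] and [4]), but it violates (3). Recent sufficient conditions for consistency in terms of $\mu$ are given in [7].

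In this paper we determine how fast the convergence in (3) must be, compared with the size of the support, for the conclusions of [14] to hold. We also determine what can be saved when it is slower.

Fix a continuous decreasing bijection $M:(0,1]\to[1,\infty)$. Examples are $\delta^{-d}$ and, for classes of smooth curves, $\exp(\delta^{-d}-1)$. Let $\mathcal N(\delta)$ be the largest number of points of $\operatorname{supp}(\mu)$ with mutual distances greater than $\delta$. Put

$$W_\epsilon(x,r)=\mu\{y\in B_{x,r}:|\eta(y)-\eta(x)|>\epsilon\},\qquad \omega_\epsilon(\delta)=\int\frac{W_\epsilon(x,\delta)}{\mu(B_{x,\delta})}\,\mu(\mathrm dx).$$

For $\theta>0$, let $\mathcal P_\theta$ be the class of distributions, on all separable metric spaces, such that as $\delta\to0$

$$\mathcal N(\delta)=O(M(\delta))\quad\text{and}\quad\omega_\epsilon(\delta)=O(M(\delta)^{-\theta})\ \text{ for each }\epsilon\in(0,1). \tag{4}$$

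The constants may depend on the distribution and on $\epsilon$. Condition (4) implies (3), because $\int|A_\delta\eta-\eta|\,\mathrm d\mu\le\epsilon+\omega_\epsilon(\delta)$. In the noise-free case, $\omega_\epsilon(\delta)$ is exactly $\int|A_\delta\eta-\eta|\,\mathrm d\mu$.

With noisy labels, (3) allows cancellations inside a ball that $\omega_\epsilon$ does not. We cover these when $M(\delta)=\delta^{-d}$, $d>0$. In that case only, we define $\mathcal Q_\theta$ by

$$\mathcal N(\delta)=O(\delta^{-d})\quad\text{and}\quad\int|A_\delta\eta-\eta|\,\mathrm d\mu=O(\delta^{\theta d}). \tag{5}$$

The two classes then have the same noise-free members, so all our lower bounds apply to both.

The map

$$\phi\longmapsto\max_{0<\lambda\le1}(\lambda^\phi-\lambda)=(1-\phi)\phi^{\phi/(1-\phi)}$$

is a decreasing bijection of $(0,1)$ onto itself. Let $\Phi$ be its inverse, extended by $\Phi(\theta)=0$ for $\theta\ge1$. Then $\Phi$ is continuous, $\Phi(1/4)=1/2$, and for $\theta<1$

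$$\lambda^{\Phi(\theta)}\le\lambda+\theta\ \text{ for all }\lambda\in(0,1],\ \text{ with equality for some }\lambda\in(0,1). \tag{6}$$

Theorems 5–7 give the following picture for $\mathcal P_\theta$, whatever the function $M$.

| | $\theta\le1/4$ | $1/4<\theta<1$ | $\theta\ge1$ |
|---|---|---|---|
| Worst upper limit of the excess error, given $k_n$ satisfying (2) and $k_n/\log n\to\infty$ | $1$ | $1$ | $0$ |
| The same, best $k\le n/\log n$ | $\Phi(\theta)$ | $\Phi(\theta)$ | $0$ |
| Some rank rule is consistent on the whole class | no | yes | yes |

Our examples use the idea of Preiss [11], extended in [10], of placing a "hub" of the opposite class next to many lighter clusters. We order the distances to the hub so that balls of equal radius overlap little, as happens for the set $\{2^{-j}e_j\}\cup\{0\}$ in [9]. The exact matching in Theorem 7 is in the spirit of the measures of Davies [5], which agree on all balls. In our example, by contrast, averages over balls of a given small radius recover the label, while averages over neighborhoods of a given mass carry no information about it.

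## 2. Main results

We begin with four lemmas, two for the upper bounds and two for the lower bounds. We may replace $\mathscr F$ by $\operatorname{supp}(\mu)$, which has measure one. Note that

$$\mu\{x:\mu(B_{x,\delta})<p\}\le p\,\mathcal N(\delta). \tag{7}$$

Indeed, take a maximal family of points of this set with mutual distances greater than $\delta$. The $\delta$-balls around them cover the set.

For $0<p<1$, let $r(x,p)=\min\{r\ge0:\mu(B_{x,r})\ge p\}$. For $0<\epsilon<1$, say that $p$ is *$\epsilon$-good at $x$* if

$$W_\epsilon(x,r(x,p))\le\epsilon p.$$

This condition is jointly measurable in $(x,p)$.

**Lemma 1.** *If $p$ is $\epsilon$-good at $x$ and $2k\le np\le4k$, then*
$$\mathbb P\{|\eta_{n,k}(x)-\eta(x)|>10\epsilon\}\le4e^{-\epsilon^2k/4}.$$

**Proof.** By Chernoff's bounds, $B_{x,r(x,p)}$ contains fewer than $k$ sample points with probability at most $e^{-k/4}$. It contains more than $8\epsilon k$ sample points with $|\eta(X_i)-\eta(x)|>\epsilon$ with probability at most $e^{-4\epsilon k/3}$. Outside these events, the mean of $\eta$ over the $k$ neighbors is within $9\epsilon$ of $\eta(x)$. By Hoeffding's inequality, applied conditionally on $X_1,\dots,X_n$, this mean differs from $\eta_{n,k}(x)$ by more than $\epsilon$ with probability at most $2e^{-2\epsilon^2k}$. □

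**Lemma 2.** *Suppose that the distribution belongs to $\mathcal P_\theta$ or $\mathcal Q_\theta$, and let $0<\epsilon<1$. For $\mu$-almost every $x$,*

$$\limsup_{T\to\infty}\frac1{\log T}\int_1^T\mathbb 1_{\{e^{-s}\text{ is not }\epsilon\text{-good at }x\}}\frac{\mathrm ds}s\le\Phi(\theta). \tag{8}$$

*If $\theta>1$, then for $\mu$-almost every $x$ all sufficiently small $p$ are $\epsilon$-good at $x$.*

**Proof.** We first find numbers $t_j\to\infty$ with $t_{j+1}/t_j\to1$ and, for almost every $x$, radii $r_j\downarrow0$ such that

$$s_j:=\log\frac1{\mu(B_{x,r_j})}\le(1+o(1))t_j,\qquad W_\epsilon(x,r_j)\le e^{-s_j-(\theta-o(1))t_j}. \tag{9}$$

*The class $\mathcal P_\theta$.* Take $t_j=j$ and $M(r_j)=e^j$. By (7), Markov's inequality and the Borel–Cantelli lemma, almost every $x$ satisfies, for large $j$,
$$\mu(B_{x,r_j})\ge j^{-2}e^{-j},\qquad W_\epsilon(x,r_j)\le j^2e^{-\theta j}\mu(B_{x,r_j}).$$
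This gives (9).

*The class $\mathcal Q_\theta$.* Take $t_j=dj^2$, $R_j=e^{-j^2}$, and $r_{j,l}=2^{-l}j^{-3}R_j$ for $0\le l\le j$. Define
$$f_j=\frac1{R_j}\int_{R_j}^{2R_j}A_t\eta\,\mathrm dt,\qquad H_j=\{|f_j-\eta|>\epsilon/3\}.$$
By (5), $\mu(H_j)=O(e^{-\theta t_j})$. Since $B_{y,r}\subset B_{x,2r}$ for $x\in B_{y,r}$, Fubini's theorem gives
$$\int\frac{\mu(H_j\cap B_{x,r})}{\mu(B_{x,2r})}\,\mu(\mathrm dx)\le\mu(H_j).$$
Arguing as before, almost every $x$ satisfies, for large $j$, the conditions $x\notin H_j$,
$$\mu(B_{x,r_{j,j}})\ge j^{-2}r_{j,j}^d=e^{-(1+o(1))t_j},$$
and
$$\mu(H_j\cap B_{x,r_{j,l}})\le j^3e^{-\theta t_j}\mu(B_{x,r_{j,l-1}})\qquad(1\le l\le j).$$
The product of the $j$ ratios $\mu(B_{x,r_{j,l-1}})/\mu(B_{x,r_{j,l}})$ is at most $e^{2dj^2}$. Choose $l$ for which the ratio is at most $e^{2dj}$, and put $r_j=r_{j,l}$. These radii decrease. We obtain (9) with $\mu(H_j\cap B_{x,r_j})$ in place of $W_\epsilon(x,r_j)$.

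Now let $y\in B_{x,r_j}$, $t\in[R_j,2R_j]$ and $h(t)=\log\mu(B_{x,t})$. Both $B_{x,t}$ and $B_{y,t}$ lie between $B_{x,t-r_j}$ and $B_{x,t+r_j}$. Hence
$$|A_t\eta(x)-A_t\eta(y)|\le1-\frac{\mu(B_{x,t-r_j})}{\mu(B_{x,t+r_j})}\le h(t+r_j)-h(t-r_j).$$
Integrating in $t$, and using $-s_j\le h\le0$ on $[R_j-r_j,\infty)$, we get
$$|f_j(x)-f_j(y)|\le2r_js_j/R_j=O(1/j).$$
For large $j$, therefore, $|\eta(y)-\eta(x)|>\epsilon$ forces $y\in H_j$. This proves (9).

*From (9) to the result.* If $s\ge s_j$, then $r(x,e^{-s})\le r_j$. So (9) shows that $e^{-s}$ is $\epsilon$-good at $x$ whenever $s>0$ and
$$s_j\le s\le s_j+(\theta-o(1))t_j-\log(1/\epsilon).$$
The sequence $(s_j)$ is nondecreasing. If it is bounded, all small masses are good and we are done.

Otherwise, fix $0<\theta'<\theta$. Since $s_{j+1}\le(1+o(1))t_j$, there is $j_0$ with $s_{j_0}\ge1$ such that $e^{-s}$ is good for all
$$s\in[s_j,\ s_j+\theta's_{j+1}],\qquad j\ge j_0.$$
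If $\theta>1$, the choice $\theta'=1$ covers all large $s$.

Suppose that $\theta\le1$. Let $j\ge j_0$, $T\in[s_j,s_{j+1}]$ and $\lambda=s_j/T$. By (6), every $s\in[s_j,T]$ for which $e^{-s}$ is not good satisfies
$$s>(\lambda+\theta')T\ge\lambda^{\Phi(\theta')}T.$$
The $\mathrm ds/s$-measure of these $s$ is thus at most $\Phi(\theta')\log(T/s_j)$. Summing over consecutive intervals bounds the integral in (8) by $\Phi(\theta')\log T+O(1)$. Finally let $\theta'\uparrow\theta$. □

We now construct the examples. Fix $0<\kappa\le1/4$ and numbers $0\le b_0<b_1<\cdots$, and put
$$u_i=e^{b_i-b_{i+1}},\qquad N_i=\lceil e^{b_{i+2}-b_i}\rceil.$$
The *full tree* has a root of level 0. Each node $v$ of level $i$ has one child $v0$ of level $i+1$, called its *hub*, and $N_i$ children $v1,\dots,vN_i$ of level $i+2$. The *pruned tree* is obtained by making every hub a leaf. We call *active* all levels of the full tree and the even levels of the pruned tree. We assume

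$$\sum_{i\ge0}u_i\le\kappa,\qquad b_{i+1}-b_i\ge\theta\,b_{i+2}\ \text{ for every active }i. \tag{10}$$

Let $\mathscr F$ be the set of maximal paths from the root. A node is identified with the set of paths through it.

*The measure.* There are numbers $m_i$ with $m_0=1$ and

$$m_i=m_{i+1}+N_im_{i+2},\qquad\tfrac12e^{b_0-b_i}\le m_i\le2e^{b_0-b_i},\qquad m_{i+1}\le2u_im_i. \tag{11}$$

To see this, solve the recursion backwards from $m_I=e^{-b_I}$ and $m_{I+1}=e^{-b_{I+1}}$. The numbers $c_i=e^{b_i}m_i$ satisfy
$$c_{i+2}\le c_i\le(1+2u_i)\max(c_{i+1},c_{i+2}),$$
so $1\le c_i\le e^{2\kappa}<2$. Let $I\to\infty$ along a diagonal subsequence and divide by $m_0$. By (11), there is a probability measure $\mu$ that gives mass $m_i$ to each node of level $i$.

*The labels.* A path meets each level at most once. Given that it passes through a node $v$ of level $i$, the probability that it enters a hub after $v$ is therefore at most

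$$\kappa_i=2\sum_{l\ge i,\ l\text{ active}}u_l,\qquad\text{where }\ \kappa_i\le2\kappa\ \text{ and }\ \kappa_i=O(e^{-\theta b_{i+2}}). \tag{12}$$

The last bound follows from (10), which also gives $b_{l+1}-b_l\ge\log4$. Almost every path contains finitely many hubs. Let $\eta(x)\in\{0,1\}$ be the parity of their number, with $\eta=0$ on the remaining null set. On a node $v$ of level $i$, we have $\eta\equiv i\pmod 2$ outside a set $E_v$ with $\mu(E_v)\le\kappa_im_i$.

*The distance.* Define $\delta_i$ and $\delta_i'$ by $M(\delta_i)=e^{b_{i+2}}$ and $M(\delta_i')=e^{b_{i+2}}/2$. Then $\delta_{i+1}'<\delta_i<\delta_i'<1$. Let $x\ne y$ have last common node $v$, of level $i$, with $x\in va$, $y\in va'$ and $a>a'$. Put

$$\rho(x,y)^2=\delta_i^2+\tau_iq_v(x,y),\qquad q_v(x,y)=q_v(y,x)=\begin{cases}2a-1&\text{if }y\in v0\setminus v00,\\ 2a&\text{otherwise.}\end{cases} \tag{13}$$

Here $v00$ is the hub of $v0$, which is empty in the pruned tree, and $\rho(x,x)=0$. The numbers $\tau_i>0$ satisfy $\delta_i^2+2N_i\tau_i\le(\delta_i')^2$, so the distance in (13) lies in $[\delta_i,\delta_i']$.

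**Lemma 3.** *If (10) holds and the $\tau_i$ are small enough, then $(\mathscr F,\rho)$ is isometric to a compact subset of $L^2[0,1]$, and $(\mu,\eta)$ is a noise-free member of $\mathcal P_\theta$.*

**Proof.** *Embedding.* We use Schoenberg's theorem [12]: a symmetric kernel $K$ vanishing on the diagonal is a squared Hilbert distance if $\iint K\,\mathrm d\sigma\,\mathrm d\sigma\le0$ for every finitely supported signed measure $\sigma$ of total mass zero.

Let $w$ be a node whose parent has level $i$. Put $\beta_w=\delta_i^2/2$ if $w$ is a leaf. Otherwise put $\beta_w=(\delta_i^2-\delta_l^2)/2$, where $l$ is the level of $w$. By telescoping, the term $\delta_i^2$ in (13) equals $\sum_w\beta_w(\mathbb 1_w(x)-\mathbb 1_w(y))^2$. Extending each $q_v$ by zero, we obtain
$$\iint\rho^2\,\mathrm d\sigma\,\mathrm d\sigma=-2\sum_w\beta_w\sigma(w)^2+\sum_v\tau_{\mathrm{level}(v)}\iint q_v\,\mathrm d\sigma\,\mathrm d\sigma.$$
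For $v$ of level $i$, the last integral is a quadratic form in the numbers $\sigma(w)$, $w\in\{v0,\dots,vN_i,v00\}$. Its coefficients, and the corresponding $\beta_w>0$, depend only on $i$. For small $\tau_i$, the term indexed by $v$ is thus at most the sum of $\beta_w\sigma(w)^2$ over these nodes. Each $w$ is used at most twice, so the total is nonpositive.

Hence $\rho$ is a Hilbert distance. Each node is at positive distance from its complement, and the diameters of the nodes tend to zero with the level. So $\rho$ induces the usual compact topology on the paths of a finitely branching tree. The Hilbert space can therefore be taken to be $L^2[0,1]$.

*Packing numbers.* On each path, take the first node of level at least $i$, or the final leaf if there is no such node. These nodes form a partition $\Pi_i$ of $\mathscr F$. If $\delta_{i+1}'\le\delta<\delta_i'$, the members of $\Pi_{i+1}$ have diameter at most $\delta$ and mass at least $m_{i+2}$. Thus
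$$\mathcal N(\delta)\le1/m_{i+2}\le2e^{b_{i+2}}\le4M(\delta).$$

*Rate in the Besicovitch condition.* Let $\delta_i\le\delta<\delta_{i-1}$. Different members of $\Pi_i$ are more than $\delta$ apart. We refine $\Pi_i$ into cells. If $v\in\Pi_i$ has level $i$ and is not a leaf, let $J$ be the number of $a\in\{1,\dots,N_i\}$ with $\delta_i^2+2a\tau_i\le\delta^2$. Split $v$ into the cell $v0\cup\dots\cup vJ$ and the cells $va$, $a>J$. Every other member of $\Pi_i$ is a single cell.

All cells have diameter at most $\delta$. By (13), two different cells are more than $\delta$ apart, except possibly for the pairs formed by $v0\cup\dots\cup vJ$ and $v(J+1)$. So if $x$ lies in a cell $C$, then $C\subset B_{x,\delta}\subset C\cup C'$, where $C'$ is the cell paired with $C$ or is empty. For $f\ge0$, this gives
$$\int A_\delta f\,\mathrm d\mu\le\sum_C\int_{C\cup C'}f\,\mathrm d\mu\le2\int f\,\mathrm d\mu.$$
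Let $E=\bigcup_{v\in\Pi_i}E_v$. Then $\mu(E)\le\kappa_i$ and $|A_\delta\eta-\eta|\le\mathbb 1_E+A_\delta\mathbb 1_E$. Since $M(\delta)\le e^{b_{i+2}}$, (12) yields
$$\int|A_\delta\eta-\eta|\,\mathrm d\mu\le3\kappa_i=O(M(\delta)^{-\theta}).\qquad\square$$

Take $G\ge1$ pruned trees satisfying (10). Place them in $L^2[0,1]$ at mutual distances greater than 1, and give each the weight $1/G$. This mixture is again a noise-free member of $\mathcal P_\theta$ with compact support. Fix $0<\gamma<1$, and let $G(s)$ be the number of trees that have an even level $i$ with

$$b_{i+1}\le(1-\gamma)s\quad\text{and}\quad b_{i+2}\ge(1+\gamma)s. \tag{14}$$

**Lemma 4.** *Let $K_n/n\to0$. For this mixture, with probability one, for all large $n$ and all $k\le K_n$,*
$$L_{n,k}\ge(1-3\kappa)\,\frac{G(\log(n/k))}G.$$

**Proof.** For $n\ge3$, there are at most $n$ atoms of mass at least $(\log n)^2/n$. By Chernoff's bound and the Borel–Cantelli lemma, with probability one, for large $n$ each of them receives at least half of its expected number of sample points.

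Fix $k\le K_n$ and a tree satisfying (14) with $s=\log(n/k)$. By (11), the expected number of sample points at a leaf of level $i+1$ is at least $k(n/k)^\gamma/(2G)$. For large $n$ this exceeds $\max(2k,(\log n)^2)$, uniformly in $k\le K_n$. Each such leaf therefore receives at least $k$ points, all with label 1.

The infinite paths of this tree have label 0 and carry a fraction at least $1-2\kappa$ of its mass. Let $x$ be one of them, with $x\in va$, where $v$ has level $i$ and $a\ge1$. By (13), the points of $va\cup v0$ are strictly closer to $x$ than all other points. Thus all $k$ neighbors of $x$ lie in $va\cup v0$, and $g_{n,k}(x)=1$ unless $va$ contains at least $k/2$ sample points.

At most $2n/k$ nodes of level $i+2$ contain that many points. The fraction of the mass of the tree that they carry is at most
$$(2n/k)\,m_{i+2}\le4e^{b_0}(K_n/n)^\gamma,$$
which is less than $\kappa$ for large $n$. Summing over the trees proves the lemma. □

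### 2.1. *Consistency with a prescribed number of neighbors*

The first theorem identifies the classes $\mathcal P_\theta$ on which the conclusions of [14] hold.

**Theorem 5.** *Let $(k_n)$ satisfy (2).*

*(a) The $k_n$-NN rule is consistent on $\mathcal P_\theta$ for $\theta\ge1$, and on $\mathcal Q_\theta$ for $\theta>1$. It is strongly consistent on these classes if, in addition, $k_n/\log n\to\infty$.*

*(b) For every $\theta<1$ and $\epsilon>0$, there is a noise-free distribution in $\mathcal P_\theta$, with compact support in $L^2[0,1]$, such that $\limsup_nL_{n,k_n}\ge1-\epsilon$ with probability one.*

Note that for $\theta>1$, (9) turns (3) into almost everywhere convergence, which is the setting of [2] and [3]. The endpoint $\theta=1$ needs a separate argument.

**Proof.** (a) Fix $0<\epsilon<1$, and let $V_p$ be the set of $x$ at which $p$ is not $\epsilon$-good. We first show that $\mu(V_p)\to0$ as $p\to0$. For $\theta>1$ this follows from Lemma 2.

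For $\mathcal P_1$, fix $0<c<1$, let $p<c$, and define $\delta$ by $M(\delta)=c/p$. Every $x\in V_p$ satisfies $\mu\{x\}<p$ and at least one of
$$\mu(B_{x,\delta})<p,\qquad\frac{W_\epsilon(x,\delta)}{\mu(B_{x,\delta})}>\frac{\epsilon p}{c^2},\qquad\mu(B_{x,\delta})>c^2.$$
By (4), (7) and Markov's inequality, for small $p$ the first two conditions define sets of measure at most $Cc$ and $Cc/\epsilon$, where $C$ does not depend on $c$. For fixed $x$, the third condition and $\mu\{x\}<p$ are incompatible for small $p$, because $\mu(B_{x,\delta})\to\mu\{x\}$. By dominated convergence, $\limsup_{p\to0}\mu(V_p)\le Cc(1+1/\epsilon)$. Now let $c\to0$.

Take $p=2k_n/n$ and put $Z_n=\mu\{x\notin V_p:|\eta_{n,k_n}(x)-\eta(x)|>10\epsilon\}$. By (1),
$$L_{n,k_n}-L^*\le2\int|\eta_{n,k_n}-\eta|\,\mathrm d\mu\le2\mu(V_p)+20\epsilon+2Z_n.$$
Lemma 1 gives $\mathbb EZ_n\le4e^{-\epsilon^2k_n/4}\to0$, which proves consistency. If $k_n/\log n\to\infty$, these expectations are summable, so $Z_n\to0$ with probability one. Strong consistency follows.

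(b) Choose $\kappa\le\min(1/4,\epsilon/3)$ and $\gamma>0$ with $\theta(1+\gamma)<1-\gamma$. Put $b_0=0$ and
$$b_{2j+1}=(1-\gamma)\log(n_j/k_{n_j}),\qquad b_{2j+2}=(1+\gamma)\log(n_j/k_{n_j}).$$
Since $n/k_n\to\infty$, we can choose $n_0<n_1<\cdots$ successively so large that (10) holds for the pruned tree. Then (14) holds with $i=2j$ and $s=\log(n_j/k_{n_j})$. Apply Lemmas 3 and 4 with $G=1$ and $K_n=k_n$. □

### 2.2. *The best number of neighbors*

Below the threshold $\theta=1$, tuning $k$ removes only part of the error. The next theorem gives the exact amount that remains in the worst case.

**Theorem 6.** *Let $0<\theta<1$.*

*(a) For every distribution in $\mathcal P_\theta$ or $\mathcal Q_\theta$, with probability one,*
$$\limsup_{n\to\infty}\ \min_{k\le n/\log n}L_{n,k}\le L^*+\Phi(\theta).$$

*(b) For every $\epsilon>0$, there is a noise-free distribution in $\mathcal P_\theta$, with compact support in $L^2[0,1]$, such that for every sequence of positive integers $K_n=o(n)$, with probability one,*
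$$\liminf_{n\to\infty}\ \min_{k\le K_n}L_{n,k}\ge\Phi(\theta)-\epsilon.$$

Note that the minimum is taken after the sample has been seen. Part (b) therefore applies to every data-driven choice of a single $k\le K_n$, including cross-validation.

**Proof.** (a) For $n\ge16$, let $\pi_n$ be the probability measure on $[\log\log n,\frac12\log n]$ with density proportional to $1/s$, and put
$$k(n,s)=\lfloor ne^{-s}/2\rfloor.$$
On this interval, $\lfloor\sqrt n/2\rfloor\le k(n,s)\le n/\log n$ and $2k(n,s)\le ne^{-s}\le4k(n,s)$.

Fix $\epsilon$ and a point $x$ satisfying (8). For each $n$, at most $n$ values of $k$ occur. So Lemma 1 and the Borel–Cantelli lemma show that, with probability one, for large $n$,
$$|\eta_{n,k(n,s)}(x)-\eta(x)|\le10\epsilon$$
for every $s$ in the interval such that $e^{-s}$ is $\epsilon$-good at $x$. The normalizing constant of $\pi_n$ is equivalent to $\log(\frac12\log n)$. Now use (8), Fubini's theorem and a sequence of values $\epsilon\to0$. With probability one, for $\mu$-almost every $x$ and every $t>0$,

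$$\limsup_{n\to\infty}\pi_n\{s:|\eta_{n,k(n,s)}(x)-\eta(x)|>t\}\le\Phi(\theta). \tag{15}$$

This argument is valid for all $\theta>0$. If also $\eta(x)\ne1/2$, then

$$\limsup_{n\to\infty}\pi_n\{s:g_{n,k(n,s)}(x)\ne g^*(x)\}\le\Phi(\theta). \tag{16}$$

A minimum is at most an average, so (1) gives
$$\min_{k\le n/\log n}L_{n,k}-L^*\le\int_{\{\eta\ne1/2\}}\pi_n\{s:g_{n,k(n,s)}(x)\ne g^*(x)\}\,\mu(\mathrm dx).$$
Part (a) follows from (16) and the reverse Fatou lemma.

(b) Let $\phi=\Phi(\theta)$. By (6), there is $\lambda\in(0,1)$ with $\lambda^\phi-\lambda=\theta$. Fix $G$ and $\kappa$. For $\ell=0,\dots,G-1$, define a pruned tree by
$$b_{2j}=B\lambda^{-j-\ell/G},\qquad b_{2j+1}=\lambda^\phi b_{2j+2}.$$
Its gaps are
$$b_{2j+1}-b_{2j}=\theta b_{2j+2},\qquad b_{2j+2}-b_{2j+1}=(1-\lambda^\phi)b_{2j+2},$$
so (10) holds when $B$ is large.

Choose $\gamma>0$ with $(1-\gamma)/(1+\gamma)\ge\lambda^{1/G}$. Condition (14) with $i=2j$ reads
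$$(1+\gamma)s\le B\lambda^{-j-1-\ell/G}\le(1-\gamma)\lambda^{-\phi}s.$$
As $(j,\ell)$ varies, the middle terms form a geometric progression with ratio $\lambda^{-1/G}$. The ratio of the two bounds is at least $\lambda^{-(\phi-1/G)}$ and less than $\lambda^{-1}$. For large $s$, at least $G\phi-2$ terms therefore lie between the bounds, and they belong to different trees. Thus $G(s)\ge G\phi-2$.

Since $\log(n/K_n)\to\infty$, Lemma 4 gives the lower bound $(1-3\kappa)(\phi-2/G)$. It remains to take $G$ large and $\kappa$ small. □

### 2.3. *Consistency of general rank rules*

When $\Phi(\theta)<1/2$, (16) suggests letting the values of $k$ vote. Define
$$\bar g_n(x)=\mathbb 1\Big\{\int g_{n,k(n,s)}(x)\,\pi_n(\mathrm ds)>\tfrac12\Big\},\qquad\tilde g_n(x)=\mathbb 1\Big\{\int\eta_{n,k(n,s)}(x)\,\pi_n(\mathrm ds)>\tfrac12\Big\}.$$
Both are rank rules, and neither depends on $M$ or $\theta$. The second is a weighted nearest neighbors rule with deterministic, nonnegative and nonincreasing weights.

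**Theorem 7.** *(a) If $\theta>1/4$, then $\bar g_n$ is strongly consistent on $\mathcal P_\theta$ and $\mathcal Q_\theta$, and $\tilde g_n$ is strongly consistent on their noise-free members.*

*(b) There is a noise-free distribution in $\mathcal P_{1/4}$, with compact support in $L^2[0,1]$ and $\mathbb P\{Y=1\}=1/2$, such that for every $n$ the vector $(Y_{(1)}(X),\dots,Y_{(n)}(X))$ is independent of $(X,Y)$. Every rank rule then has expected error exactly $1/2$ for every $n$, while $L^*=0$.*

Note that $\mathcal P_{1/4}\subset\mathcal P_\theta$ for $\theta\le1/4$, so part (b) covers the whole range left by part (a).

**Proof.** (a) Here $\Phi(\theta)<1/2$. By (16), with probability one, for almost every $x$ with $\eta(x)\ne1/2$, we have $\bar g_n(x)=g^*(x)$ for large $n$. By (15), with probability one, for almost every $x$,
$$\limsup_n\Big|\int\eta_{n,k(n,s)}(x)\,\pi_n(\mathrm ds)-\eta(x)\Big|\le\Phi(\theta)<\tfrac12.$$
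If $\eta(x)\in\{0,1\}$, this gives $\tilde g_n(x)=g^*(x)$ for large $n$. In both cases, (1) and dominated convergence finish the proof.

(b) Take the full tree with $b_i=2^{i+1}$. Then $b_{i+1}-b_i=b_{i+2}/4$ and $\sum_iu_i<1/4$, so Lemma 3 applies with $\theta=1/4$. Both classes have positive mass by (12), applied to the root and to its hub. Replace $\mu$ by
$$\nu=\tfrac12\mu(\,\cdot\mid\eta=0)+\tfrac12\mu(\,\cdot\mid\eta=1).$$
The density of $\nu$ with respect to $\mu$ is bounded above and away from zero, so $(\nu,\eta)\in\mathcal P_{1/4}$. Nodes of the same level $i$ carry identical labelled subtrees. They therefore have the same $\nu$-mass $m_i'$ and the same $\nu$-mean label $e_i$.

Fix a path $x$. For each node $v$ on $x$, of level $i$, define sets as follows.

- If $x\in v0$, put $S_i=v\setminus v0$. The next node on $x$ has level $i+1$.
- If $x\in va$ with $a\ge1$, put $S_{i+1}=v0\setminus v00$ and $S_i=v\setminus(va\cup S_{i+1})$. The next node on $x$ has level $i+2$.

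This defines $S_i$ exactly once for each $i\ge0$, and these sets partition $\mathscr F\setminus\{x\}$.

In every case, *$S_i$ is a union of exactly $N_i$ nodes of level $i+2$.* In the first case, these are $v1,\dots,vN_i$. In the second, they are $v00$ and the nodes $va'$ with $a'\ne0,a$, while $S_{i+1}$ consists of the $N_{i+1}$ children of $v0$ other than its hub. By (13), $\rho(x,\cdot)$ is constant on each of these nodes, and all points of $S_{i+1}$ are strictly closer to $x$ than all points of $S_i$.

Since $\nu\{x\}=0$, we may define $I_l$ by $X_l\in S_{I_l}$. The variables $I_1,\dots,I_n$ are independent, with
$$\mathbb P\{I_l=i\}=N_im_{i+2}'.$$
Each sphere around $x$ that meets $S_i$ is a union of nodes of level $i+2$. Hence, given the distances $\rho(x,X_l)$, the labels are independent Bernoulli variables with parameters $e_{I_l+2}$. The order of the neighbors is determined by these distances and the indices.

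The ordered label vector can thus be generated by drawing $I_1,\dots,I_n$, sorting them in nonincreasing order, and drawing independent labels with the corresponding parameters. This description does not involve $x$. Since the sample is independent of $(X,Y)$, so is the ordered label vector. As $Y$ is uniform on $\{0,1\}$, every rank rule errs with probability $1/2$. □

The distribution in part (b) is easy to learn from the distances themselves. Consider any noise-free member of $\mathcal P_\theta$ and the moving window rule, which takes the majority label in $B_{x,h}$. Given that the window is not empty, the expected fraction of wrong labels in it is $|A_h\eta(x)-\eta(x)|$. By Markov's inequality and (7), the expected error is at most
$$2\int|A_h\eta-\eta|\,\mathrm d\mu+\int e^{-n\mu(B_{x,h})}\mu(\mathrm dx)=O\Big(M(h)^{-\theta}+\frac{M(h)}n\Big).$$
For $M(h)=n^{1/(1+\theta)}$, this is $O(n^{-\theta/(1+\theta)})$. In the example of Theorem 7(b), the moving window rule thus has expected error $O(n^{-1/5})$. The universally consistent prototype rules of [8] are not rank rules either, and are not affected by our lower bounds.

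**Conclusion.** No prescribed positive rate in (3) is sufficient by itself. Given any increasing bijection $w$ of $(0,1]$, Theorem 7(b) with $M=w^{-4}$ gives a distribution with $\int|A_\delta\eta-\eta|\,\mathrm d\mu=O(w(\delta))$ on which no rank rule beats a coin. What decides consistency is the rate relative to the packing numbers. For noise-free distributions with $\mathcal N(\delta)=O(\delta^{-d})$ and $\int|A_\delta\eta-\eta|\,\mathrm d\mu=O(\delta^\alpha)$, the moving window rule works for every $\alpha>0$. Some weighted nearest neighbors rule works on the whole class exactly when $\alpha>d/4$, and the $k$-NN rule does so exactly when $\alpha\ge d$. We have not settled Theorem 5(a) for the noisy members of $\mathcal Q_1$.

## References

[1] C. Abraham, G. Biau, B. Cadre, "On the kernel rule for function classification", *Ann. Inst. Stat. Math.* **58** (2006), p. 619-633.

[2] F. Cérou, A. Guyader, "Nearest neighbor classification in infinite dimension", *ESAIM, Probab. Stat.* **10** (2006), p. 340-355.

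[3] K. Chaudhuri, S. Dasgupta, "Rates of convergence for nearest neighbor classification", 2014, arXiv:1407.0067.

[4] B. Collins, S. Kumari, V. G. Pestov, "Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension", 2020, arXiv:2003.00894.

[5] R. O. Davies, "Measures not approximable or not specifiable by means of balls", *Mathematika* **18** (1971), p. 157-160.

[6] L. Devroye, L. Györfi, G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[7] L. Györfi, V. G. Pestov, H. Walk, R. Weiss, "On $k$-nearest-neighbor regression in metric spaces", 2026, arXiv:2610.41896.

[8] L. Györfi, R. Weiss, "Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces", *J. Mach. Learn. Res.* **22** (2021).

[9] S. Kumari, V. G. Pestov, "Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. II", 2024, arXiv:2305.17282.

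[10] V. G. Pestov, "Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III", 2026, arXiv:2512.17058.

[11] D. Preiss, "Invalid Vitali theorems", in *Abstracta, 7th Winter School on Abstract Analysis*, Czechoslovak Academy of Sciences, 1979, p. 58-60.

[12] I. J. Schoenberg, "Metric spaces and positive definite functions", *Trans. Am. Math. Soc.* **44** (1938), p. 522-536.

[13] C. J. Stone, "Consistent nonparametric regression", *Ann. Stat.* **5** (1977), p. 595-620.

[14] A. Younso, "Consistency of the $k$-nearest neighbors rule for functional data", *C. R. Math.* **361** (2023), p. 237-242.
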